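\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\Good}{\mathcal{G}}
\newcommand{\bV}{\overline{V}}
\newcommand{\bQ}{\overline{Q}}
\newcommand{\bJ}{\overline{J}}
\newcommand{\tO}{\tilde{\mathrm{O}}}

\title{A Short Proof of the Worst-Case Regret Bound for\\ Clipped Randomized Least-Squares Value Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the $\tO(H^2S\sqrt{AT})$ high-probability regret bound of Agrawal, Chen and Jiang for clipped randomized least-squares value iteration (C-RLSVI). We assign to each policy a confidence width that never grows, and charge the pessimism of each episode to the width of the policy played in the latest optimistic episode. The proof uses no auxiliary value function and only one martingale. We also make the dependence on the failure probability explicit.
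\end{abstract}

\section{Introduction}
Randomized least-squares value iteration (RLSVI) explores by fitting value functions to data perturbed with Gaussian noise \citep{osband2016}. In tabular problems, \citet{russo2019} bounded its worst-case expected regret by $\tO(H^{5/2}S^{3/2}\sqrt{AT})$. \citet{acj2021} added a clipping step and obtained the high-probability bound $\tO(H^2S\sqrt{AT})$, up to a warm-up term.\footnote{Logarithmic factors are suppressed in $\tO(\cdot)$.}

The difficulty in these analyses is that the sampled value is optimistic only with constant probability, so the other episodes must be paid for in some way. We pay for them as follows. The policy played in an optimistic episode is optimal up to its confidence width. That policy remains available, and its width can only shrink. Hence no later sampled value falls below the optimal value by more than twice that width. Since optimistic episodes are only logarithmically far apart, the regret is at most a logarithmic multiple of the total width of the policies played.

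\paragraph{Significance of Our Results}
\begin{itemize}
\item We prove the theorem of \citet{acj2021} for the same algorithm and parameters, with the same leading and warm-up terms up to logarithms. The only probabilistic results we quote are the Hoeffding, Azuma and Gaussian tail inequalities.
\item Our bound is explicit for every failure probability $\delta\in(0,1)$. We show that the original noise level cannot give polylogarithmic dependence on $1/\delta$ when $\delta$ is allowed to be superpolynomially small, and that changing one logarithm in the noise level does give it.
\end{itemize}

\paragraph{Related Works}
The idea of charging a non-optimistic round to an earlier optimistic one appears in the proof sketch of \citet{abeille2017} for linear bandits. Their formal proof instead takes an expectation over a sample conditioned to be optimistic. That device was carried over to reinforcement learning by \citet{zanette2020} and \citet{acj2021}; \citet{russo2019} also argues through a fictitious second sample. For linear bandits, \citet{lee2024} shorten this step using Markov's inequality, and \citet{kitamura2026} avoid it by changing the perturbation. Our contribution is to make the charging idea into a complete proof for MDPs, by means of a bound that holds for all policies at once and is monotone in time (Lemma~\ref{lem:width}).

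The remaining ingredients are known, and we prove them here. The optimism lemma is that of \citet{russo2019}, with clipping treated as in \citet{acj2021}. The use of clipping to keep the sampled values bounded is due to \citet{zanette2020} and \citet{acj2021}. The concentration and counting steps are standard \citep{jaksch2010,azar2017}.

\section{Preliminaries}
\paragraph{Markov Decision Processes}
The MDP has $S$ states, $A$ actions, horizon $H$ and a fixed initial state $s_1$. We assume $A\ge2$, since otherwise there is no regret. A \emph{triple} $z=(h,s,a)$ consists of a timestep, a state and an action. The $i$th visit to $z$ returns a reward $r_{z,i}\in[0,1]$ with mean $R_z$ and a next state $s_{z,i}$ with law $P_z$. As usual, we regard the pairs $(r_{z,i},s_{z,i})_{i\ge1}$ as i.i.d.\ sequences drawn in advance, independently for different $z$.

A policy $\pi=(\pi_1,\dots,\pi_H)$ is a sequence of maps from states to actions. Its value functions are given by $V^\pi_{H+1}=0$ and
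\[
Q^\pi(z)=R_z+\langle P_z,V^\pi_{h+1}\rangle,\qquad V^\pi_h(s)=Q^\pi(h,s,\pi_h(s)),
\]
and they lie in $[0,H-h+1]$. We fix an optimal policy $\pi^*$, with value functions $Q^*$ and $V^*_h$.

\paragraph{Regret}
Write $J(\pi)=V^\pi_1(s_1)$ and $J^*=J(\pi^*)$. The agent plays $K$ episodes, or $T=KH$ steps, and uses policy $\pi^k$ in episode $k$. Its regret is
\[
\mathrm{Reg}(K)=\sum_{k=1}^K\big(J^*-J(\pi^k)\big).
\]
The history $\Hist_k$ consists of everything observed or sampled by the agent in the first $k$ episodes.

\paragraph{Empirical MDP}
Let $n_k(z)$ count the visits to $z$ before episode $k$. With $n=n_k(z)$, put
\[
\hat R^k_z=\frac1{n+1}\sum_{i=1}^n r_{z,i},\qquad
\hat P^k_z(s')=\frac1{n+1}\sum_{i=1}^n\ind\{s_{z,i}=s'\}.
\]
The vector $\hat P^k_z$ has total mass less than one, and we read the missing mass as termination. The error of the empirical backup of a vector $v\in\mathbb R^S$ is
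\[
\epsilon_k(z;v)=\hat R^k_z-R_z+\langle\hat P^k_z-P_z,v\rangle .
\]

\section{C-RLSVI Algorithm}
Given $K$ and $\delta\in(0,1)$, the parameters of \citet{acj2021} are
\[
L=\log(40SAT/\delta),\qquad \ell_k=\log(2HSAk),\qquad \beta_k=H^3S\ell_k,\qquad \alpha_k=4\beta_kL .
\]
Note that $L\ge4$ and
\begin{equation}\label{eq:ell}
1\le\ell_1\le\dots\le\ell_K\le L .
\end{equation}

In episode $k$ the algorithm draws a prior value for every triple and a perturbation for every stored reward, independently from $\mathcal N(0,\beta_k/2)$. It then works backward from $\bV_{H+1,k}=0$. The value at $z=(h,s,a)$ is fitted by least squares to $n_k(z)+1$ targets: the prior value and the perturbed versions of $r_{z,i}+\bV_{h+1,k}(s_{z,i})$. If $n_k(z)\le\alpha_k$, the triple is \emph{clipped} and the fit is replaced by $H-h+1$. The least-squares fit is the average of the targets, so
\begin{equation}\label{eq:alg}
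\bQ_k(z)=
\begin{cases}
H-h+1,& n_k(z)\le\alpha_k,\\
\hat R^k_z+\langle\hat P^k_z,\bV_{h+1,k}\rangle+w_k(z),& n_k(z)>\alpha_k,
\end{cases}
\qquad \bV_{h,k}(s)=\max_a\bQ_k(h,s,a).
\end{equation}
Here $w_k(z)$ is the average of the $n_k(z)+1$ Gaussians attached to $z$. Given $\Hist_{k-1}$, these averages are independent and
\[
w_k(z)\sim\mathcal N\big(0,\sigma_k^2(z)\big),\qquad \sigma_k^2(z)=\frac{\beta_k}{2(n_k(z)+1)} .
\]
The policy $\pi^k$ is greedy for $\bQ_k$. We write $\bJ_k=\bV_{1,k}(s_1)$, and call episode $k$ \emph{optimistic} if $\bJ_k\ge J^*$.

\section{Main Result}
Let $\Phi$ be the standard normal distribution function, and set
\[
k_0=\lceil\sqrt K\,\rceil,\qquad p=\Phi\Big(-\sqrt{2L/\ell_{k_0}}\Big).
\]

\begin{thm}\label{thm:main}
For every $0<\delta<1$, with probability at least $1-\delta$, C-RLSVI satisfies
\begin{equation}\label{eq:main}
\mathrm{Reg}(K)\le\frac{40L^2}{p}\Big(H^2S\sqrt{AT}+LH^5S^2A\Big).
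\end{equation}
If $\delta\ge(2SAT)^{-c}$ for a constant $c>0$, then $p\ge\Phi(-2\sqrt{c+6})$. Hence, for every fixed $\delta$ and uniformly over polynomially small $\delta$,
\[
\mathrm{Reg}(K)=\tO\big(H^2S\sqrt{AT}+H^5S^2A\big).
\]
\end{thm}

This is Theorem~1 of \citet{acj2021}, in the formal version given as Theorem~11 in their Appendix~D. The second term is their warm-up term, which the first dominates once $T\ge H^6S^2A$.

\paragraph{Dependence on $\delta$}
A fixed $\delta$ is covered for all $T$ by taking $c=\log_2(1/\delta)$. The choice $\delta=1/T$, which gives the expected regret bound, is covered by $c=1$. If $\delta<(2SAT)^{-c}$, then trivially $\mathrm{Reg}(K)\le T<\delta^{-1/c}$. So for \emph{all} $\delta$ and $c$, we may replace $p$ in \eqref{eq:main} by the constant $\Phi(-2\sqrt{c+6})$ at the cost of an additive term $\delta^{-1/c}$ that does not depend on $T$.

Some such cost is unavoidable, because the noise level $\beta_k$ ignores $\delta$. Appendix~\ref{app} shows that this algorithm satisfies no bound of order $\sqrt T\,\mathrm{polylog}(T/\delta)$ uniformly in $\delta$, even for $H=S=1$ and $A=2$.\footnote{The issue is not visible in \citet{acj2021}, whose Appendix~D replaces the number of episodes in which the confidence set fails by a bound on its expectation.} On the other hand, our proof of \eqref{eq:main} uses nothing about $\ell_k$ except \eqref{eq:ell}. If the algorithm is run with $\ell_k=L$, then \eqref{eq:main} holds for all $\delta$ with $p=\Phi(-\sqrt2)$.

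\paragraph{Comparison with \citet{acj2021}}
The original proof has fourteen lemmas. It builds two auxiliary value functions, one from resampled noise and one from the worst bounded noise. It then conditions the first on being optimistic, solves a separate recurrence for the second, and controls three martingales. We work only with the value function that the algorithm computes, and the auxiliary constructions are replaced by the chain of inequalities \eqref{eq:chain}. The price is an additional logarithmic factor.

\paragraph{Comparison with \citet{russo2019} and \citet{xiong2022}}
The first of these papers treats RLSVI without clipping; its bound holds in expectation and is larger by a factor $\sqrt{HS}$. The second attains $\tO(H\sqrt{SAT})$ for large $T$ with a different algorithm, which shares one Gaussian among all triples and clips by value. Neither result implies Theorem~\ref{thm:main}.

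\section{Proof of the Main Result}
We begin with two prerequisites, concentration and optimism. Section~\ref{sec:decomp} introduces the widths, Section~\ref{sec:pess} uses them to bound pessimism, and Sections~\ref{sec:sum} and~\ref{sec:final} add up the terms.

\paragraph{Tail inequalities}
We use the following facts for $x>0$ \citep{hoeffding1963,azuma1967}.
\begin{itemize}
\item (Hoeffding) If $Y_1,\dots,Y_n$ are i.i.d.\ with mean $\mu$ and lie in an interval of length $D$, then $|\sum_i(Y_i-\mu)|\le D\sqrt{nx/2}$ with probability at least $1-2e^{-x}$.
\item (Azuma) If $X_1,\dots,X_n$ are martingale differences with $|X_i|\le D$, then $\sum_iX_i\le D\sqrt{2nx}$ with probability at least $1-e^{-x}$.
\item (Gaussian tail) If $w\sim\mathcal N(0,\sigma^2)$, then $|w|\le\sigma\sqrt{2x}$ with probability at least $1-2e^{-x}$.
\end{itemize}

\paragraph{The good event}
One event controls both the data and the noise for the whole run.

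\begin{lemma}\label{lem:good}
There is an event $\Good$ of probability at least $1-\delta/5$ on which, for all $k\le K$ and all $z=(h,s,a)$,
\begin{align}
|\epsilon_k(z;V^*_{h+1})|&\le H\sqrt{L/(n_k(z)+1)},\label{eq:a}\\
|\epsilon_k(z;v)|&\le4H\sqrt{SL/(n_k(z)+1)}\qquad\text{whenever }\|v\|_\infty\le2H-1,\label{eq:b}\\
|w_k(z)|&\le\tfrac12\sqrt{\alpha_k/(n_k(z)+1)}.\label{eq:c}
\end{align}
\end{lemma}

\begin{proof}
Fix $z$, $v$, $x\ge2$ and $0\le n<K$. Suppose that the variables $Y_i=r_{z,i}+v(s_{z,i})$ lie in an interval of length $D$ containing $0$. Their mean $\mu=R_z+\langle P_z,v\rangle$ then satisfies $|\mu|\le D$. By the Hoeffding and Cauchy--Schwarz inequalities, with probability at least $1-2e^{-x}$,
\[
\Big|\frac1{n+1}\sum_{i=1}^nY_i-\mu\Big|\le\frac{D\sqrt{nx/2}+D}{n+1}\le D\sqrt{\frac{x/2+1}{n+1}}\le D\sqrt{\frac{x}{n+1}} .
\]
The left side equals $|\epsilon_k(z;v)|$ whenever $n_k(z)=n$. For \eqref{eq:a}, take $v=V^*_{h+1}$, $D=H$ and $x=L$. For \eqref{eq:b}, it suffices to treat the $2^S$ vertices of the cube, since $\epsilon_k(z;v)$ is affine in $v$. Take $D=4H$ and $x=SL$; the probability that some vertex fails is at most $2(2e^{-L})^S\le4e^{-L}$. For fixed $(z,k)$, inequality \eqref{eq:c} is the Gaussian tail bound with $x=L$, applied given $\Hist_{k-1}$. There are $SAT$ pairs $(z,n)$ and $SAT$ pairs $(z,k)$, so the total failure probability is at most $(2+4+2)SATe^{-L}=\delta/5$.
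\end{proof}

\paragraph{Optimism}
Let $\mathcal C_k$ be the event that \eqref{eq:a} holds in episode $k$ for all $z$. It contains $\Good$ and is determined by $\Hist_{k-1}$. The next argument follows \citet{russo2019}.

\begin{lemma}\label{lem:opt}
For $k_0\le k\le K$, we have $\Prob(\bJ_k\ge J^*\mid\Hist_{k-1})\ge p$ on $\mathcal C_k$.
\end{lemma}

\begin{proof}
For $z=(h,s,\pi^*_h(s))$ we have $\bV_{h,k}(s)-V^*_h(s)\ge\bQ_k(z)-Q^*(z)$. By \eqref{eq:alg}, the right side is nonnegative if $z$ is clipped, and otherwise equals
\[
w_k(z)+\epsilon_k(z;V^*_{h+1})+\langle\hat P^k_z,\bV_{h+1,k}-V^*_{h+1}\rangle .
\]
Run $\pi^*$ from $s_1$ under the transitions $\hat P^k$, stopping just before the first clipped triple, and let $d(z)$ be the probability of visiting $z$. The weights $d$ are determined by $\Hist_{k-1}$, and at most $HS$ of them are nonzero. Unrolling the inequality gives
\[
\bJ_k-J^*\ge\sum_zd(z)w_k(z)+\sum_zd(z)\epsilon_k(z;V^*_{h+1}).
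\]
Given $\Hist_{k-1}$, the first sum is $\mathcal N(0,\rho^2)$ with $\rho^2=\sum_zd(z)^2\sigma_k^2(z)$. Inequality \eqref{eq:a} can be written as $|\epsilon_k(z;V^*_{h+1})|\le\sigma_k(z)\sqrt{2L/(HS\ell_k)}$, so by Cauchy--Schwarz the second sum is at least $-\rho\sqrt{2L/\ell_k}$. The total is therefore nonnegative with probability at least $\Phi(-\sqrt{2L/\ell_k})\ge p$ (and surely so if $\rho=0$).
\end{proof}

\subsection{Estimation, Pessimism and Policy Widths}\label{sec:decomp}
We split the regret of an episode in the usual way:
\begin{equation}\label{eq:split}
J^*-J(\pi^k)=\underbrace{J^*-\bJ_k}_{\text{pessimism}}+\underbrace{\bJ_k-J(\pi^k)}_{\text{estimation}} .
\end{equation}
A single quantity will control both terms.

\begin{definition}[Width]
For a trajectory $\tau=(z_1,\dots,z_H)$, let
\[
u_k(\tau)=H\,\ind\Big\{\min_hn_k(z_h)\le\alpha_K\Big\}+3\sum_{h=1}^H\min\bigg\{1,\sqrt{\frac{\alpha_K}{n_k(z_h)+1}}\bigg\}\in[0,4H].
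\]
The width of a policy $\pi$ in episode $k$ is $W_k(\pi)=\E_\pi[u_k(\tau)]$. The expectation is over a trajectory of $\pi$ in the true MDP, with the counts $n_k$ held fixed.
\end{definition}

Counts never decrease, so $W_k(\pi)$ is nonincreasing in $k$ for every $\pi$.

\begin{lemma}\label{lem:width}
On $\Good$, for every $k\le K$ and every policy $\pi$,
\[
J(\pi)-W_k(\pi)\le\bJ_k\le J(\pi^k)+W_k(\pi^k).
\]
\end{lemma}

\begin{proof}
At an unclipped triple, \eqref{eq:c} gives $|w_k(z)|\le1/2$. Backward induction in \eqref{eq:alg} then gives $\|\bV_{h,k}\|_\infty\le2(H-h+1)$, so \eqref{eq:b} applies to $v=\bV_{h+1,k}$. For unclipped $z$,
\[
\bQ_k(z)-Q^\pi(z)=e(z)+\langle P_z,\bV_{h+1,k}-V^\pi_{h+1}\rangle,\qquad\text{where } e(z)=\epsilon_k(z;\bV_{h+1,k})+w_k(z).
\]
Since $4H\sqrt{SL}\le2\sqrt{\alpha_k}$ and $\alpha_k\le\min\{n_k(z),\alpha_K\}$, inequalities \eqref{eq:b} and \eqref{eq:c} give
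\[
|e(z)|\le3\sqrt{\frac{\alpha_k}{n_k(z)+1}}\le3\min\bigg\{1,\sqrt{\frac{\alpha_K}{n_k(z)+1}}\bigg\}.
\]
For clipped $z$, put $e(z)=\bQ_k(z)-Q^\pi(z)\in[0,H]$, and note that $n_k(z)\le\alpha_K$.

For $z=(h,s,\pi_h(s))$ we have $\bV_{h,k}(s)-V^\pi_h(s)\ge\bQ_k(z)-Q^\pi(z)$, with equality if $\pi=\pi^k$. Unroll this along a trajectory of $\pi$ in the true MDP, up to its first clipped step $t$ (with $t=H$ if there is none). This yields
\[
\bJ_k-J(\pi)\ge\E_\pi\Big[\sum_{h=1}^te(z_h)\Big],\qquad\text{with equality if }\pi=\pi^k .
\]
The sum has absolute value at most $u_k(\tau)$, which proves both claims.
\end{proof}

\subsection{Pessimism in Terms of Earlier Widths}\label{sec:pess}
The upper bound in Lemma~\ref{lem:width} settles the estimation term. For the pessimism term we apply the lower bound to a policy that has already been played. Let $m=\lceil L/p\rceil$ and $k_1=k_0+m-1$.

\begin{lemma}\label{lem:pess}
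On $\Good$, outside an event of probability at most $\delta/40$,
\[
\sum_{k=k_1}^K(J^*-\bJ_k)\le2m\sum_{j=1}^KW_j(\pi^j).
\]
\end{lemma}

\begin{proof}
Suppose that $\Good$ holds and that some episode $j\le k$ is optimistic. Using optimism, the two halves of Lemma~\ref{lem:width}, and monotonicity of the widths, we get
\begin{equation}\label{eq:chain}
J^*\;\le\;\bJ_j\;\le\;J(\pi^j)+W_j(\pi^j)\;\le\;\bJ_k+W_k(\pi^j)+W_j(\pi^j)\;\le\;\bJ_k+2W_j(\pi^j).
\end{equation}

It remains to find such a $j$ close to $k$. Let $F_j=\mathcal C_j\cap\{\bJ_j<J^*\}$, an event determined by $\Hist_j$. For $j\ge k_0$ we have $\Prob(F_j\mid\Hist_{j-1})\le1-p$: this is Lemma~\ref{lem:opt} on $\mathcal C_j$, and the probability is zero off $\mathcal C_j$. By successive conditioning, for $k_1\le k\le K$,
\[
\Prob(F_{k-m+1}\cap\dots\cap F_k)\le(1-p)^m\le e^{-L}.
\]
Discard these intersections, whose total probability is at most $Ke^{-L}\le\delta/40$. Every $\mathcal C_j$ holds on $\Good$, so each $k\in[k_1,K]$ now has an optimistic episode $j(k)\in\{k-m+1,\dots,k\}$. Sum \eqref{eq:chain} over $k$ with $j=j(k)$, and observe that each $j$ is used at most $m$ times.
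\end{proof}

\subsection{Bound on the Total Width}\label{sec:sum}

\begin{lemma}\label{lem:sum}
With probability at least $1-\delta/40$,
\[
\sum_{k=1}^KW_k(\pi^k)\le15LH^2S\sqrt{AT}+5L^2H^5S^2A .
\]
\end{lemma}

\begin{proof}
Let $\tau_k=(z^k_1,\dots,z^k_H)$ be the trajectory of episode $k$. An episode visits each triple at most once, so successive visits to a triple find it with counts $0,1,2,\dots$. Hence at most $HSA(\alpha_K+1)$ episodes visit a triple whose count is at most $\alpha_K$. Also, by Cauchy--Schwarz and $\sum_zn_{K+1}(z)=T$,
\[
\sum_{k,h}\frac1{\sqrt{n_k(z^k_h)+1}}=\sum_z\sum_{i=1}^{n_{K+1}(z)}\frac1{\sqrt i}\le2\sum_z\sqrt{n_{K+1}(z)}\le2\sqrt{HSAT}.
\]
Since $\alpha_K\le4H^3SL^2$, every run satisfies
\[
\sum_ku_k(\tau_k)\le H^2SA(\alpha_K+1)+6\sqrt{\alpha_KHSAT}\le5L^2H^5S^2A+12LH^2S\sqrt{AT}.
\]
Finally, $W_k(\pi^k)=\E[u_k(\tau_k)\mid\Hist_{k-1},\pi^k]$. Thus $W_k(\pi^k)-u_k(\tau_k)$ is a martingale difference sequence for $(\Hist_k)$, bounded by $4H$ in absolute value. By Azuma's inequality its sum is at most $4H\sqrt{2KL}\le3LH^2S\sqrt{AT}$, except with probability $e^{-L}\le\delta/40$.
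\end{proof}

\subsection{Final Regret Bound}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The conclusions of Lemmas~\ref{lem:good}, \ref{lem:pess} and~\ref{lem:sum} hold together with probability at least $1-\delta/4$. There are at most $\sqrt K+L/p$ episodes before $k_1$, and each has regret at most $H$. For the others we use \eqref{eq:split}, bounding estimation by Lemma~\ref{lem:width} and pessimism by Lemma~\ref{lem:pess}:
\[
\mathrm{Reg}(K)\le H\Big(\sqrt K+\frac Lp\Big)+(2m+1)\sum_{k=1}^KW_k(\pi^k).
\]
Since $L/p\ge8$, we have $2m+1\le2L/p+3\le5L/(2p)$. Lemma~\ref{lem:sum} now gives \eqref{eq:main}.

For the second claim, note that $\ell_{k_0}\ge\log(2HSA\sqrt K)\ge\frac12\log(2SAT)$. If $\delta\ge(2SAT)^{-c}$, then
\[
L=\log(2SAT)+\log20+\log(1/\delta)\le(c+6)\log(2SAT).
\]
Hence $2L/\ell_{k_0}\le4(c+6)$, and $p\ge\Phi(-2\sqrt{c+6})$.
\end{proof}

\section{Discussions and Conclusions}
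The regret bound for C-RLSVI follows from three facts: the sampled value respects the confidence width of every policy, the widths never grow, and optimistic episodes recur. The first two are combined along the realized run, which is why no resampled or worst-case noise is needed. We have not improved the rate. The leading term comes from the size of $\beta_k$, which in turn is dictated by the Cauchy--Schwarz step over $HS$ triples in Lemma~\ref{lem:opt}.

\appendix
\section{Very Small Failure Probabilities}\label{app}
This appendix is not used in the proof of Theorem~\ref{thm:main}. It shows that, with the original choice $\ell_k=\log(2HSAk)$, the factor $1/p$ in \eqref{eq:main} cannot be replaced by a polynomial in $L$. The cause is an unlucky start for the best action, a known source of heavy regret tails in bandits \citep{fan2021}.

\begin{prop}
Let $H=S=1$ and $A=2$. For all sufficiently large $K$, there are reward distributions and a $\delta\in(0,4\Phi(-\sqrt2))$ with $L=\log^4(4K)$ such that C-RLSVI satisfies
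\[
\Prob\Big(\mathrm{Reg}(K)\ge\frac{K}{80\log(4K)}\Big)>\delta .
\]
\end{prop}

\begin{proof}
Put $\ell=\ell_K=\log(4K)$ and $\delta=80Ke^{-\ell^4}$. Then $L=\ell^4$ and $\alpha_K=4\ell^5$, and $\delta\to0$ as $K\to\infty$. Let $N=\lfloor\alpha_K\rfloor+1\le5\ell^5$ and $\mu=1/(20\ell)$. Action 1 has Bernoulli rewards with mean $\mu$, and action 2 always pays $\mu/2$.

The first $N$ rewards of action 1 are all zero with probability $(1-\mu)^N\ge e^{-2\mu N}\ge e^{-L/2}$. The $2K$ ratios $w_k(z)/\sigma_k(z)$ are standard normal and jointly independent of the reward sequences. They are all at most $2\sqrt\ell$ in absolute value with probability at least $1-4Ke^{-2\ell}\ge1/2$. So both events occur with probability at least $e^{-L/2}/2$, which exceeds $\delta$ for large $K$.

Suppose both occur. An unclipped action has $\sigma_k^2(z)\le\beta_k/(2\alpha_k)=1/(8L)$, and hence $|w_k(z)|\le\ell^{-3/2}\le\mu/10$ for large $K$. The sampled value of action 2 is therefore either $1$ (if clipped) or at least $\mu/4-\mu/10$, and in both cases it exceeds $\mu/10$. Whenever action 1 has been played exactly $N$ times, it is unclipped with empirical reward zero, so its sampled value is at most $\mu/10$ and it is not chosen. Thus action 1 is played at most $N$ times, and $\mathrm{Reg}(K)\ge(K-N)\mu/2\ge K/(80\ell)$ for large $K$.
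\end{proof}

\end{document}
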